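# Typing assumptions identify the causal graph even when the types are unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independences determine a causal graph only up to Markov equivalence. Type consistency, the assumption that all edges between two types of variables point the same way, removes this ambiguity in large random graphs. Existing guarantees require the types to be supplied by an expert or by metadata. We show that no such information is needed. A polynomial-time algorithm that sees only the essential graph recovers a random typed DAG exactly once the degree exceeds an explicit multiple of $\log n$. Below this threshold, no method recovers the graph, and the same algorithm attains the optimal exponent for the number of misoriented edges. Among all block models of this form, identification is possible at some density if and only if the model is type-consistent and has no intra-type edges. With intra-type edges, we find the sharp threshold for recovering the t-essential graph without the types. In contrast, computing the t-essential graph is NP-hard in the worst case, even when the types are given. This answers a question of Brouillard et al. (2022).

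## 1 Introduction

Must we be told that an object is a switch before deciding that it controls a lamp? Must a gene be annotated as a regulator before we treat it as one? Often, we recognize what something is from what it affects. When two entities resemble a pair whose causal relationship we know, we orient the new relationship in the same way.

Brouillard et al. (2022) formalized part of this reasoning. They label every variable with a type and assume that edges between two types share a direction. In a growing random graph without intra-type edges, this identifies the whole causal graph. However, someone must provide the labels, and they suggest learning them as a direction for future work. Brouillard et al. (2026) replace the expert with metadata, and prove identification when the metadata uniquely identify the types.

This work asks whether any external information is needed. For a fixed graph it is, since every DAG is consistent with some typing. For a typical graph from the same random model, we show that it is not. The edges oriented by v-structures reveal how the types interact, and the children of a variable reveal which role it plays. Together, these orient the remaining edges, with no assumption on the functional form of the mechanisms.

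**Contributions:**

- We determine the optimal error exponent and the sharp threshold for recovering a random typed DAG from its essential graph alone (Theorem 1).
- We show that type consistency without intra-type edges is necessary as well as sufficient for this identification (Corollary 1).
- When intra-type edges are present, we determine the sharp threshold for recovering everything that an expert's labels would have oriented (Theorem 2).
- We attain these limits in polynomial time, without knowing the number of types or any model parameter (Sections 6.1 and 6.2).
- We prove that computing the t-essential graph is NP-hard in the worst case (Theorem 3).

## 2 Problem formulation

**Causal graphical models.** The variables are the $n$ vertices $V$ of a DAG $D$. We assume causal sufficiency, the causal Markov property and faithfulness. The conditional independences then determine the Markov equivalence class (MEC) of $D$ (Spirtes et al., 2000).

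**Equivalence classes.** Two DAGs are Markov equivalent exactly when they share their skeleton and v-structures (Verma and Pearl, 1990). The *essential graph* $D^*$ directs the edges on which the whole MEC agrees and leaves the others undirected. Suppose that we add orientations compatible with some member of the MEC. Closing under the four rules of Meek (1995) then directs exactly the edges on which all compatible members agree.

We call $u\to v$ a *root edge* if $u$ has no parent and $v$ has no other parent. Reversing vertex-disjoint root edges creates no cycle and changes no v-structure, so it preserves $D^*$.

**Types.** We use the terminology of Brouillard et al. (2022). A *t-DAG* $D_T$ is a DAG with a map $T:V\to\{1,\dots,k\}$. A *t-edge* is the set of edges from one type to a different type. The t-DAG is *consistent* if no two distinct types are joined by edges in both directions. Its *t-MEC* consists of the members of the MEC that are consistent with $T$. The *t-essential graph* $D_T^*$ directs the edges on which the whole t-MEC agrees.

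**Discovery without types.** An *estimator* is a possibly randomized function of $D^*$. It does not see $T$. In our lower bounds, it may know all model parameters and use unlimited time.

## 3 Related work

**Known types.** Brouillard et al. (2022) prove that known types orient all t-edges of a growing random t-DAG with constant edge probabilities. They leave open whether $D_T^*$ can be computed in polynomial time. The analogous problem is polynomial for known edge directions (Meek, 1995) and for ordered tiers (Bang and Didelez, 2023). With latent confounders, even known edge marks make it hard (arXiv:2612.24476). Our hardness result needs no confounders.

**Latent types.** Mansinghka et al. (2006) use block-structured priors to learn types and graphs jointly. Lee and Battiston (2023) fit a Bayesian block model with a latent order to an observed DAG. Neither gives a theorem on identification within the MEC. The closest result is Theorem 2 of Brouillard et al. (2026). It assumes constant edge probabilities, an acyclic type graph, no intra-type edges, and metadata that uniquely identify the types. Corollary 1 reaches the same conclusion without metadata, without acyclicity of the type graph, and for much sparser graphs.

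**Random DAGs.** Katz et al. (2019) and Jahn et al. (2025) study the size of the MEC of untyped random DAGs. Our question is whether one member of the MEC can be singled out.

**Community detection.** Our exponent adapts the Chernoff–Hellinger divergence of Abbe and Sandon (2015), and our error bounds parallel the rates of Zhang and Zhou (2016). We borrow leave-out refinement from Gao et al. (2017), max-norm estimation from Srebro and Shraibman (2005), and the use of Grothendieck's inequality in sparse graphs from Guédon and Vershynin (2016). Our problem does not reduce to recovering labels. Each vertex also has a continuous hidden position, and the graph can be identifiable when the types are not (Section 4.2).

## 4 Random DAGs with latent types

Fix $k$, probabilities $\pi_1,\dots,\pi_k>0$ summing to one, and a nonzero matrix $B\in[0,\infty)^{k\times k}$ with largest entry $B_*$. Let $\rho=\rho_n$ be a density parameter and put $c=n\rho$. Throughout, $c\to\infty$ and $\rho B_*\le p_*$ for a constant $p_*<1$.

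**Definition 1 (Random t-DAG with latent types).** Each vertex $v$ independently receives a *state* $z_v=(T(v),x_v)$ from $\mu=\pi\otimes\mathrm{Unif}[0,1]$. We call $x_v$ its *position*. Given the states, each edge $u\to v$ is present independently with probability
$$P_{uv}=\rho W(z_u,z_v),\qquad W\big((i,x),(j,y)\big)=B_{ij}\mathbf 1\{x<y\}.$$

Sorting the vertices by position gives the growing t-DAG of Brouillard et al. (2022) with interaction matrix $\rho B$. The vertex names say nothing about the order. The average degree is of order $c$, and their setting is that of constant $\rho$.

**Definition 2 (Consistent matrix).** The matrix $B$ is *consistent* if $B_{ij}B_{ji}=0$ for all $i\ne j$. It is *strictly consistent* if, in addition, its diagonal is zero.

We assume consistency only where we say so.

### 4.1 Orientation exponents

**Definition 3 (Configurations and marks).** A *configuration* is a pair of states $h=(z_1,z_2)$ with $W(z_1,z_2)+W(z_2,z_1)>0$. Its *mark* is $\to$ if $W(z_1,z_2)>0$, and $\leftarrow$ otherwise. Its *t-mark* is "$-$" if the two types are equal, and is its mark otherwise.

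Let $a_i=\sum_l\pi_lB_{li}$ and $b_i=\sum_l\pi_lB_{il}$, and put $\deg(i,x)=a_ix+b_i(1-x)$. For $z=(i,x)$, $z'=(i',x')$ and $t\in[0,1]$, define
$$\Delta_t(z,z')=t\deg z+(1-t)\deg z'-\big(1-\max(x,x')\big)\sum_{l:\,B_{il}B_{i'l}>0}\pi_lB_{il}^{t}B_{i'l}^{1-t}.$$

**Definition 4 (Orientation exponents).** For two configurations, let
$$\Delta(h,h')=\max_{t\in[0,1]}\big[\Delta_t(z_1,z_1')+\Delta_t(z_2,z_2')\big].$$
The exponent $I$ is the infimum of $\Delta(h,h')$ over configurations with different marks. The exponent $I_T$ is the infimum over configurations with different t-marks.

The endpoints of an undirected edge have very few parents, so they must be recognized from their children. A late vertex has fewer children and is harder to recognize, but it is also less likely to lack parents. The infimum over positions balances these two effects.

### 4.2 Properties of the exponents

The following propositions are proved in Appendix A.

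**Proposition 1.** *(a) $I>0$ if and only if $B$ is strictly consistent. (b) If $B$ is consistent, then $I_T=0$ if and only if there are types $i\neq j$ with $B_{ij}>0$ whose rows in $B$ are equal.*

**Proposition 2.** *For $k\ge2$ equally likely tiers, that is, $\pi_i=1/k$ and $B_{ij}=\mathbf 1\{i<j\}$, we have $I=1/k$.*

In this example, at logarithmic degree, the first and last tiers each contain order $n/c$ isolated vertices in expectation. Nothing distinguishes these vertices. Nonetheless, the next section shows that the graph is identified once $\rho\ge(1+\varepsilon)k\log n/n$.

## 5 Identification without type labels

Our main theorem states that $I$ governs both the number of orientation errors and the threshold for exact recovery.

**Theorem 1.** *Let $D$ be drawn as in Definition 1.*

*(a) Algorithm 1 runs in polynomial time on input $D^*$, and the expected number of edges it misorients is at most*
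$$n\,e^{-(I-o(1))c}+n^{-\omega(1)}.$$
*In particular, if $\liminf Ic/\log n>1$, it returns $D$ with probability tending to $1$.*

*(b) If $I>0$ and $\limsup Ic/\log n<1$, every estimator misorients at least $n\,e^{-(I+o(1))c}$ edges in expectation, and returns $D$ with probability tending to $0$.*

*(c) If $I=0$, then at any density every estimator fails to return $D$ with probability bounded away from $0$.*

For comparison, the expected number of root edges, all of which $D^*$ leaves undirected, is at least of order $n/c$. Latent types replace the factor $1/c$ by $e^{-(I+o(1))c}$. The degree may grow arbitrarily slowly in this statement.

Combining Theorem 1 with Proposition 1 characterizes the typing assumption.

**Corollary 1.** *Suppose that $c/\log n\to\infty$, as happens for constant edge probabilities. Some estimator recovers $D$ from $D^*$ with probability tending to $1$ if and only if $B$ is strictly consistent. In that case, Algorithm 1 does so.*

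With intra-type edges, the natural target is the graph $D_T^*$ that correct labels would yield.

**Theorem 2.** *Let $B$ be consistent, with a positive off-diagonal entry.*

*(a) If $\liminf I_Tc/\log n>1$, the typed variant of Algorithm 1 returns $D_T^*$ from $D^*$, in polynomial time, with probability tending to $1$.*

*(b) If $I_T>0$ and $\limsup I_Tc/\log n<1$, every estimator returns $D_T^*$ with probability tending to $0$.*

*(c) If $I_T=0$, then at any density every estimator fails to return $D_T^*$ with probability bounded away from $0$.*

For the upper bounds, we use the edges in v-structures as labeled examples and classify each undirected edge by comparison with them. For the lower bounds, we find many root edges with different marks whose hidden states can be permuted without changing the likelihood or the essential graph. The proofs are in Appendices B and C.

## 6 Causal discovery algorithms

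### 6.1 Orientation by analogy

The *max-norm* $\|Q\|_{\max}$ of a matrix is the minimum of $\max_r\|\xi_r\|_2\max_s\|\eta_s\|_2$ over all representations $Q_{rs}=\langle\xi_r,\eta_s\rangle$. Least squares over a max-norm ball is a semidefinite program.

**Algorithm 1: Analogy($D^*$).** Keep the directed edges of $D^*$. Treat each undirected edge $u-v$ separately, as follows.

1. Let $V'=V\setminus\{u,v\}$. Let $E^\circ$ be the set of edges belonging to a v-structure contained in $V'$, and let $A^\circ$ be its adjacency matrix. Put $d=|E^\circ|/n$ and $L=\log d$. If $d<3$, choose any mark and skip the remaining steps.
2. Find $\hat P$ minimizing $\|A^\circ-Q\|_F^2$, up to additive error $1$, subject to $\|Q\|_{\max}\le d^{9/8}/n$. Obtain $q$ by clipping the entries of $\hat P$ to $[d/(Ln),\,Ld/n]$.
3. For each $r\to s$ in $E^\circ$, create two *templates*: $(r,s)$ with mark $\to$, and $(s,r)$ with mark $\leftarrow$.
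4. Give the template $(r,s)$ the score $\ell(r,s)=\ell_u(r)+\ell_v(s)$, where
$$\ell_u(r)=\sum_{w\in V'\text{ adjacent to }u}\log q_{rw}-\sum_{w\in V'}(q_{rw}+q_{wr}),$$
and $\ell_v$ is defined in the same way.
5. Give $(u,v)$ the most frequent mark among the $K=\lceil nd/L^7\rceil$ templates of highest score, breaking ties arbitrarily.

The score measures how well $r$ could stand in for $u$, and $s$ for $v$. The algorithm solves at most $n^2$ semidefinite programs of polynomial size. It never uses $k$, $\pi$, $B$ or $\rho$.

### 6.2 A typed variant

To recover $D_T^*$, we must also recognize intra-type templates. We use density-based clustering in the spirit of Ester et al. (1996). Call $r,s\in V'$ *close* if
$$\operatorname{dist}(r,s):=\sum_{w\in V'}\big(|\hat P_{rw}-\hat P_{sw}|+|\hat P_{wr}-\hat P_{ws}|\big)\le d/L^9.$$
Call $r$ *inner* if its row and column sums in $\hat P$ are both at least $d/L^8$, and it is close to at least $n/L^{10}$ vertices. The *clusters* are the connected components of the closeness graph on the inner vertices.

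In Step 3, the typed variant gives the mark "$-$" to templates whose two vertices lie in one cluster. Edges that receive "$-$" in Step 5 stay undirected. The result is then closed under Meek's rules.

### 6.3 The worst case

Outside the random model, even known types do not make the problem easy.

**Theorem 3.** *Given a consistent t-DAG and one of its edges, it is NP-complete to decide whether that edge is undirected in the t-essential graph. This holds even when there are no intra-type edges, no v-structures, and every connected component has three vertices.*

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time set of orientation rules can therefore replace the enumeration step in the t-Propagation algorithm of Brouillard et al. (2022). The proof is in Appendix D.

## 7 Discussion

In the random model that motivates typed causal discovery, what identifies the graph is the existence of consistent types. Above the threshold, knowing them adds nothing. Below it, exact recovery requires information beyond the conditional independences, such as labels or metadata.

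These guarantees concern typical graphs from the model, and they take the essential graph as given. The number of types is fixed. The tuning of Algorithm 1 is chosen for the asymptotic analysis, and we have not evaluated it empirically. Natural next steps are to allow errors in the input graph, a growing number of types, and latent confounders.

## Appendix A. Proofs of the propositions

Expanding the square shows that, for $z=(i,x)$ and $z'=(i',x')$,
$$2\Delta_{1/2}(z,z')=a_ix+a_{i'}x'+\int\Big(\sqrt{W(z,w)}-\sqrt{W(z',w)}\Big)^2d\mu(w).\tag{1}$$

**Proof of Proposition 1.** Suppose that the exponent under consideration is zero. Take a sequence of admissible pairs with $\Delta(h,h')\to0$. Passing to a subsequence, we may fix the types $(i,j)$ of $h$, the types $(i',j')$ of $h'$, and both directions.

The head of an edge has a type $l$ with $a_l>0$. By (1), the positions of both heads tend to $0$, and hence so do those of both tails. The integrals in (1) then force rows $i$ and $i'$ of $B$ to be equal, and likewise rows $j$ and $j'$.

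(a) We may assume $B_{ij}>0$ and $B_{j'i'}>0$. Then $B_{i'j}=B_{ij}>0$ and $B_{ji'}=B_{j'i'}>0$, so $B$ is not strictly consistent. Conversely, if $B_{ij}B_{ji}>0$, take $h=((i,x),(j,2x))$ and $h'=((i,2x),(j,x))$ with $x\to0$.

(b) If the t-marks are $\to$ and $\leftarrow$, the same computation and consistency give $i'=j$. Otherwise we may assume $i'=j'$ and $i\ne j$. In both cases, $i$ and $j$ are distinct interacting types with equal rows. Conversely, if $B_{ij}>0$ and rows $i\neq j$ are equal, then $B_{jj}>0$. Take $h=((i,x),(j,2x))$ and $h'=((j,x),(j,2x))$ with $x\to0$. ∎

**Proof of Proposition 2.** Here $a_i=(i-1)/k$ and $b_i=(k-i)/k$. For $h=((1,x),(2,2x))$ and $h'=((2,2x),(1,x))$, we have $\Delta(h,h')\to b_1-b_2=1/k$ as $x\to0$.

For the lower bound, let $h=((i,x),(j,y))$ with $i<j$ and $x<y$. Let $h'=((i',x'),(j',y'))$ with $j'<i'$ and $y'<x'$. Write $\operatorname{out}(i,x)=b_i(1-x)$. Since $W$ takes values in $\{0,1\}$, the integral in (1) is at least $|\operatorname{out}(z)-\operatorname{out}(z')|$. Moreover,
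$$\operatorname{out}(i,x)-\operatorname{out}(j,y)\ge\frac{1-y}{k},\qquad \operatorname{out}(j',y')-\operatorname{out}(i',x')\ge\frac{1-x'}{k}.$$
The two integrals therefore sum to at least $(2-y-x')/k$. Adding $a_jy+a_{i'}x'\ge(y+x')/k$ gives $2\Delta(h,h')\ge2/k$. ∎

## Appendix B. Analysis of the algorithms

We treat both variants together. In Appendices B and C, $I_\bullet$ denotes $I$ when the target is $D$. When the target is $D_T^*$, it denotes $I_T$, the matrix $B$ is consistent, and "mark" means t-mark.

All constants depend only on $k,\pi,B,p_*$, and $n$ is large. We write $\|M\|_\square=\max_{S,S'}|\sum_{r\in S,s\in S'}M_{rs}|$ for the cut norm.

### B.1 Typical graphs

Let $V'$ be either $V$ or $V$ with two vertices removed. Let $A$ be the adjacency matrix of $D[V']$, and restrict $P$ to $V'$. Call $V'$ *typical* if the following hold.

- **(T1)** For every type $i$ and interval $J\subseteq[0,1]$, the number of vertices of $V'$ with type $i$ and position in $J$ is within $n^{2/3}$ of $n\pi_i|J|$.
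- **(T2)** $\|A-P\|_\square\le nc^{2/3}$.
- **(T3)** If an edge $r\to s$ of $D[V']$ lies in no v-structure of $D[V']$, then $s$ has at most $\sqrt c$ parents in $V'$.

**Lemma 1.** *With probability $1-n^{-\omega(1)}$, all these sets are typical.*

*Proof.* By a union bound, it suffices to treat one set. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to the variables $T(w)+x_w$, shows that (T1) fails with probability $e^{-\Omega(n^{1/3})}$.

Given the states, each sum in the cut norm has independent bounded terms and variance $O(nc)$. By Bernstein's inequality, (T2) fails with probability at most $4^ne^{-\Omega(nc^{1/3})}$.

If $r\to s$ violates (T3), then $r$ is adjacent to all the other parents of $s$, of which there are more than $\sqrt c-1$. Given the states and the parents of $s$, these adjacencies are independent. Thus (T3) fails with probability at most $n^2(\rho B_*)^{\sqrt c-1}$. This is $n^{-\omega(1)}$: use $\rho B_*\le n^{-1/3}$ if $c\le\sqrt n$, and $\rho B_*\le p_*$ otherwise. ∎

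**Lemma 2.** *If $V$ is typical, each endpoint of an undirected edge of $D^*$ has at most $\sqrt c$ parents.*

*Proof.* Let the edge be $u\to v$ in $D$. It lies in no v-structure, so (T3) applies to $v$. If all parents of $u$ are adjacent to $v$, they are parents of $v$ by acyclicity, and we are done.

Otherwise, take $w\to u$ with $w$ not adjacent to $v$. If this edge lay in a v-structure, every equivalent DAG would contain it, and would then contain $u\to v$ to avoid a new v-structure. So it lies in none, and (T3) applies to $u$. ∎

### B.2 The templates are reliable

Fix $u,v$ and suppose that $V'=V\setminus\{u,v\}$ is typical. This subsection is deterministic. By (T2) and (T3),
$$\|A^\circ-P\|_\square\le nc^{2/3}+n\sqrt c\le2nc^{2/3}.\tag{2}$$
Together with (T1), this gives $d=\Theta(c)$, $L=\log c+O(1)$ and $K=\Theta(nc/L^7)$. It also shows that any set $S$ meets $O(c|S|+nc^{2/3})$ edges of $E^\circ$.

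Let $\varphi$ be a function of the state that is $O(1)$ and, for each type, piecewise constant with $O(1)$ pieces. Since $c=O(n)$, (T1) gives
$$\sum_{w\in V'}\rho\,\varphi(z_w)=c\int\varphi\,d\mu+O(c^{2/3}).\tag{3}$$

Call $r\in V'$ *accurate* if $\sum_w\big(|\hat P_{rw}-P_{rw}|+|\hat P_{wr}-P_{wr}|\big)\le c^{19/20}$.

**Lemma 3.** *All but $O(nc^{-1/20})$ vertices are accurate. For an accurate vertex $r$,*
$$\sum_w\big(|q_{rw}-P_{rw}|+|q_{wr}-P_{wr}|\big)=O(c/L),\qquad\sum_w(P_{rw}-q_{rw})_+\le c^{19/20}.\tag{4}$$

*Proof.* Divide $[0,1]$ into $m=\lceil c^{1/5}\rceil$ equal bins. Obtain $\bar P$ from $P$ by setting to zero the entries whose two vertices share a bin. By (T1),
$$\|\bar P-P\|_F^2=O(c^2/m)=O(c^{9/5}).$$

An entry of $\bar P$ depends only on the types and bins of its vertices. Taking $\xi_r\in\mathbb R^{km}$ to be the indicator of the type and bin of $r$ gives $\|\bar P\|_{\max}\le\rho B_*\sqrt{km}=O(c^{11/10}/n)$. So $\bar P$ is feasible in Step 2.

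Grothendieck's inequality implies $|\langle M,Q\rangle|\le8\|M\|_\square\|Q\|_{\max}$ for all real matrices $M,Q$ (see Alon and Naor, 2006). Expanding $\|A^\circ-\hat P\|_F^2\le\|A^\circ-\bar P\|_F^2+1$ around $P$ and using (2), we get
$$\|\hat P-P\|_F^2\le\|\bar P-P\|_F^2+2\langle A^\circ-P,\hat P-\bar P\rangle+1=O\big(c^{9/5}+c^{2/3+9/8}\big)=O(c^{9/5}).$$
By Cauchy–Schwarz, $\sum_{r,s}|\hat P_{rs}-P_{rs}|=O(nc^{9/10})$. The first claim follows.

Finally, $P_{rw}\le Ld/n$. Clipping therefore gives $|q_{rw}-P_{rw}|\le|\hat P_{rw}-P_{rw}|+d/(Ln)$ and $(P_{rw}-q_{rw})_+\le|\hat P_{rw}-P_{rw}|$. This proves (4). ∎

Call a template $(r,s)$ *reliable* if both vertices are accurate and its assigned mark is the mark of $(z_r,z_s)$. Call it *near* a configuration $h$ if $(z_r,z_s)$ has the same types and direction as $h$, and corresponding positions differ by at most $2/L^3$.

**Lemma 4.** *There are $o(K)$ unreliable templates. Every configuration has at least $2K$ reliable templates near it.*

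*Proof.* Only $O(nc^{19/20})$ templates contain an inaccurate vertex. For the basic algorithm, all others are reliable. For the typed variant, we must check the clusters.

By (3), accurate vertices satisfy $\operatorname{dist}(r,s)=c\,\sigma(z_r,z_s)+O(c^{19/20})$, where
$$\sigma(z,z')=\int\big(|W(z,w)-W(z',w)|+|W(w,z)-W(w,z')|\big)\,d\mu(w).$$
For two states of type $i$, we have $\sigma=(a_i+b_i)|x-x'|$. Call two types *twins* if they have equal rows and equal columns in $B$. If the types are not twins and both positions lie in $[\eta,1-\eta]$, then $\sigma=\Omega(\eta)$. To see this, integrate only over positions outside that interval.

*Inter-type templates.* Each inner vertex $r$ is close to some accurate vertex $\tilde r$, because inaccurate vertices number $o(n/L^{10})$. Take $\tilde r=r$ if $r$ is accurate. The row and column sums of $\hat P$ at $\tilde r$ are at least $d/L^8-d/L^9$. By accuracy and (3), its position lies in $[\eta,1-\eta]$ for some $\eta=\Omega(L^{-8})$.

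If inner vertices $r,s$ are close, then $\sigma(z_{\tilde r},z_{\tilde s})=O(L^{-9})$, so $\tilde r$ and $\tilde s$ have twin types. Hence all accurate vertices of one cluster have twin types. Distinct twins satisfy $B_{ij}=B_{ii}=B_{ji}$, so by consistency they are never adjacent. Thus no inter-type template with accurate vertices is marked "$-$".

*Intra-type templates.* Suppose $B_{ii}>0$, so that $a_i,b_i>0$. For any constant $\kappa>0$, each interval of length $\kappa/L^9$ contains $\Omega(n/L^9)$ accurate vertices of type $i$. If $\kappa$ is small, these are pairwise close. Consequently, for a large constant $C$, the accurate vertices of type $i$ with positions in $[C/L^8,1-C/L^8]$ are all inner and lie in one cluster.

The vertices with positions outside this range meet $O(nc/L^8)$ edges of $E^\circ$. In total, there are $O(nc/L^8)=o(K)$ unreliable templates.

*Near templates.* Let the tail and head of $h$ be $(i,x)$ and $(j,y)$, and put $\delta=L^{-3}$. Let $\tilde x\le\tilde y$ be the projections of $x,y$ onto $[\delta,1-\delta]$. By (T1) and (2), $E^\circ$ has $\Omega(nc/L^6)$ edges from type $i$ in $[\tilde x-\delta,\tilde x)$ to type $j$ in $(\tilde y,\tilde y+\delta]$. Each gives a template near $h$. Removing the unreliable ones leaves more than $2K$. ∎

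### B.3 Comparing two templates

Condition on all states, on $D[V']$ with $V'$ typical, and on $u,v$ being adjacent. This fixes $q$, the templates, and the configuration $h=(z_u,z_v)$. The edges between $\{u,v\}$ and $V'$ remain independent, with their original probabilities.

Let $N_u,N_v$ be the numbers of parents of $u,v$ in $V'$. Let $F$ be the event that both are at most $\sqrt c$.

**Lemma 5.** *Let $(r,s)$ be a reliable template near $h$. Let $(r',s')$ be a reliable template whose mark differs from that of $h$. Then, uniformly in these choices and in the conditioning,*
$$\Pr\big(F\text{ and }\ell(r',s')\ge\ell(r,s)\big)\le e^{-(I_\bullet-o(1))c}.$$

*Proof.* Fix $\tau\in(0,1/2)$, take $t\in[\tau,1-\tau]$, and put $\theta=1-t$. Define
$$R_w=(q_{r'w}/q_{rw})^\theta\le L^2,\qquad S_r=\sum_w(q_{rw}+q_{wr}),\qquad Y_u=L^{-3N_u}e^{\theta(\ell_u(r')-\ell_u(r))}.$$
Independently over $w$, the vertex $w$ is a child of $u$ with probability $P_{uw}$ and a parent with probability $P_{wu}$. Thus
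$$\mathbb E Y_u=e^{\theta(S_r-S_{r'})}\prod_w\big[1+P_{uw}(R_w-1)+P_{wu}(L^{-3}R_w-1)\big].$$
Using $1+x\le e^x$ and (3),
$$\log\mathbb E Y_u\le\theta(S_r-S_{r'})-c\deg z_u+\sum_wP_{uw}R_w+O(c/L).\tag{5}$$

Nearness and (3) give $\sum_w|P_{uw}-P_{rw}|=O(c/L^3)$. Together with (3) and (4), nearness also gives $S_r=c\deg z_u+O(c/L)$. Likewise, $S_{r'}=c\deg z_{r'}+O(c/L)$.

By the second bound in (4), $\sum_w(P_{uw}-q_{rw})_+=O(c/L^3)$. Hence
$$\sum_wP_{uw}R_w\le\sum_wq_{rw}^tq_{r'w}^\theta+L^2\sum_w(P_{uw}-q_{rw})_+=\sum_wq_{rw}^tq_{r'w}^\theta+O(c/L).$$

Put $e_w=|q_{rw}-P_{uw}|$ and $e'_w=|q_{r'w}-P_{r'w}|$. Each of these sums to $O(c/L)$, and
$$q_{rw}^tq_{r'w}^\theta\le\big(P_{uw}^t+e_w^t\big)\big(P_{r'w}^\theta+(e'_w)^\theta\big).$$
By Hölder's inequality, the three terms involving $e$ or $e'$ sum to $O(cL^{-\tau})$. Evaluating $\sum_wP_{uw}^tP_{r'w}^\theta$ by (3) and substituting in (5) yields
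$$\log\mathbb E Y_u\le-c\,\Delta_t(z_u,z_{r'})+O(cL^{-\tau}).$$

Define $Y_v$ in the same way from $s,s'$. It is independent of $Y_u$ and satisfies the corresponding bound. On the event in the statement, $Y_uY_v\ge L^{-6\sqrt c}=e^{-o(c)}$. Markov's inequality bounds the probability of that event by
$$\exp\big(-c\,[\Delta_t(z_u,z_{r'})+\Delta_t(z_v,z_{s'})]+o(c)\big).$$
The maximum of the bracket over $t\in[0,1]$ is at least $I_\bullet$. The bracket is uniformly Lipschitz in $t$, so its maximum over $[\tau,1-\tau]$ is at least $I_\bullet-O(\tau)$. Since $\tau$ is arbitrary, the lemma follows. ∎

### B.4 Proof of Theorems 1(a) and 2(a)

Suppose that Step 5 gives $(u,v)$ a wrong mark. Then at least $K/2$ of the top $K$ templates have a mark different from that of $h$. By Lemma 4, at least $K/3$ of these are reliable. Also by Lemma 4, at least $K$ reliable templates near $h$ lie outside the top $K$.

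Thus at least $K^2/3$ pairs of templates as in Lemma 5 satisfy $\ell(r',s')\ge\ell(r,s)$. There are at most $(2nd)^2\le4K^2L^{14}$ pairs in all. Markov's inequality gives
$$\Pr(F\text{ and a wrong mark})\le12L^{14}e^{-(I_\bullet-o(1))c}.$$

Given the states and $D[V']$, the vertices $u,v$ are adjacent with probability at most $\rho B_*$. By Lemmas 1 and 2, outside an event of probability $n^{-\omega(1)}$, every undirected edge has a typical $V'$ and satisfies $F$. Summing over pairs, the expected number of wrong marks is at most
$$12\,ncB_*L^{14}e^{-(I_\bullet-o(1))c}+n^{-\omega(1)}=n\,e^{-(I_\bullet-o(1))c}+n^{-\omega(1)}.$$
This proves Theorem 1(a).

For Theorem 2(a), let $\mathcal V$ be the event that every nonempty t-edge contains an edge of a v-structure. By Lemmas 1 and 4, $\Pr(\mathcal V)\to1$. On $\mathcal V$, a member of the MEC is consistent exactly when it agrees with $D$ on all inter-type edges. By Meek's theorem, $D_T^*$ is then obtained from $D^*$ by directing those edges and closing under the rules. The typed variant does exactly this whenever all its marks are correct. ∎

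## Appendix C. Lower bounds

On $\mathcal V$, a root edge is directed in $D_T^*$ if it is inter-type. It is undirected if it is intra-type, since it can then be reversed. So $D_T^*$ reveals the t-marks of all root edges. Since $\Pr(\mathcal V)\to1$, for both theorems it suffices to prove that the marks of root edges cannot be estimated.

### C.1 Proof of Theorems 1(b) and 2(b)

Here $c=O(\log n)$. Fix $\varepsilon>0$ small enough that $ne^{-(I_\bullet+2\varepsilon)c}\to\infty$. Choose configurations $h,h'$ with different marks and $\Delta(h,h')<I_\bullet+\varepsilon$. Write their states as $z_\alpha=(i_\alpha,x_\alpha)$ and $z'_\alpha=(i'_\alpha,x'_\alpha)$ for $\alpha=1,2$.

Let $t$ maximize $f(t)=\Delta_t(z_1,z_1')+\Delta_t(z_2,z_2')$ on $[0,1]$. Whether $t$ is an endpoint or an interior point,
$$f(t)+(1-t)f'(t)\le f(t),\qquad f(t)-tf'(t)\le f(t).\tag{6}$$

**Ambiguous pairs.** Fix a small $\delta>0$. Let $\mathcal H$ be the set of pairs of states with the types of $h$ and with positions within $\delta$ of those of $h$. Define $\mathcal H'$ from $h'$ in the same way. For small $\delta$, all members of $\mathcal H$ are configurations with the mark of $h$, and likewise for $\mathcal H'$.

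Put $y_\alpha=\min\{1,\max(x_\alpha,x'_\alpha)+\delta\}$ and
$$\lambda_{\alpha l}=\pi_l(1-y_\alpha)B_{i_\alpha l}^{t}B_{i'_\alpha l}^{1-t},\qquad m_{\alpha l}=\lfloor c\lambda_{\alpha l}\rfloor,$$
with $\lambda_{\alpha l}=0$ if either entry of $B$ vanishes.

Let $U$ consist of the first $\lfloor n/c^2\rfloor$ vertices by name. Call a pair $v_1<v_2$ in $U$ *ambiguous* if:

1. $v_1$ and $v_2$ are adjacent and have no other neighbors in $U$;
2. $(z_{v_1},z_{v_2})\in\mathcal H\cup\mathcal H'$;
3. for $\alpha=1,2$, all neighbors of $v_\alpha$ outside $U$ have positions above $y_\alpha$, and exactly $m_{\alpha l}$ of them have type $l$, for every $l$.

The neighbors in condition 3 are children. So the ambiguous pairs form vertex-disjoint root edges. Let $M$ and $M'$ count those with configurations in $\mathcal H$ and $\mathcal H'$, respectively.

**Both kinds are numerous.** With probability tending to $1$, order $|U|^2$ pairs in $U$ have states in $\mathcal H$. Given the states, each is adjacent independently with probability of order $\rho$. They therefore span order $n/c^3$ edges with probability tending to $1$.

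The expected number of two-edge paths in the skeleton on $U$ is $O(|U|^3\rho^2)=O(n/c^4)$. Hence, with probability tending to $1$, there are $\Omega(n/c^3)$ pairs with states in $\mathcal H$ that satisfy condition 1.

Condition on $D[U]$ and on all states, assuming (T1) for $V$. These pairs now satisfy condition 3 independently. Outside $U$ there are $n_{\alpha l}=n\pi_l(1-y_\alpha)+o(n)$ vertices of type $l$ above $y_\alpha$. The probability that $v_\alpha$ satisfies its part of condition 3 is at least
$$\prod_{w\notin U}(1-P_{v_\alpha w}-P_{wv_\alpha})\prod_{l:\,\lambda_{\alpha l}>0}\binom{n_{\alpha l}}{m_{\alpha l}}(\rho B_{i_\alpha l})^{m_{\alpha l}}.$$
By Stirling's formula, the logarithm of the probability for the pair is at least
$$-c\Big[\deg z_1+\deg z_2-\sum_{\alpha,l:\,\lambda_{\alpha l}>0}\lambda_{\alpha l}\Big(1+(1-t)\log\frac{B_{i_\alpha l}}{B_{i'_\alpha l}}\Big)+O(\delta)+o(1)\Big].$$
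Differentiating $f$ shows that the bracket equals $f(t)+(1-t)f'(t)+O(\delta)+o(1)$. For $\mathcal H'$, the same calculation gives $f(t)-tf'(t)+O(\delta)+o(1)$.

By (6), both are at most $I_\bullet+3\varepsilon/2$ when $\delta$ is small and $n$ is large. Binomial concentration then gives, with probability tending to $1$,
$$\min(M,M')\ge ne^{-(I_\bullet+2\varepsilon)c}.\tag{7}$$

**The two kinds are exchangeable.** Now condition instead on the skeleton, on the list of ambiguous pairs, and on the states of all vertices outside these pairs. This determines $D$ up to reversals of the ambiguous edges, so it determines $D^*$. The configurations of the ambiguous pairs range freely over $\mathcal H\cup\mathcal H'$. We claim that their joint density is invariant under permuting the pairs.

The prior is invariant because the states are i.i.d. The likelihood of the skeleton inside $U$ is invariant because the pairs are isolated edges there. The likelihood of the edges and non-edges between a vertex $v_\alpha$ of type $i$ and $V\setminus U$ is
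$$\prod_{w\notin U}(1-P_{v_\alpha w}-P_{wv_\alpha})\prod_{l:\,\lambda_{\alpha l}>0}\Big(\frac{\rho B_{il}}{1-\rho B_{il}}\Big)^{m_{\alpha l}}.$$
This depends on $\alpha$ and on the state of $v_\alpha$, but not on which pair holds that state. The claim follows.

Given $M$ as well, the pairs in $\mathcal H$ thus form a uniformly random $M$-subset of the ambiguous pairs. Any estimator makes at least $\min(M,M')$ errors on them in conditional expectation. It marks them all correctly with conditional probability at most $\binom{M+M'}{M}^{-1}$. Both conclusions follow from (7), since $\varepsilon$ can be arbitrarily small. ∎

### C.2 Proof of Theorems 1(c) and 2(c)

By Proposition 1, there are types with $B_{ij}>0$ such that either $B_{ji}>0$ (Theorem 1), or $i\ne j$ and rows $i,j$ are equal (Theorem 2).

Describe an outcome by the order of the vertices, their types, and the edges. Put $N=\lceil\rho^{-1/2}\rceil+1$, so that $N\le n$ and $N^2\rho=\Theta(1)$. Let $\mathcal E$ be the event that the first $N$ vertices in the order span exactly one edge $u\to v$, and that its types are $(i,j)$. This is a root edge, and
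$$\Pr(\mathcal E)\ge\binom N2\pi_i\pi_j\rho B_{ij}(1-\rho B_*)^{N^2}=\Omega(1).$$

Define a map $\psi$ on $\mathcal E$. In the first case, exchange the places of $u$ and $v$ in the order and reverse their edge. In the second, change the type of $u$ to $j$, noting that $B_{jj}=B_{ij}$. The map is injective, preserves $D^*$, and changes the mark of the edge.

The likelihood factors involving vertices after the first $N$ do not change. The prior and the factor of the single edge change by constant factors. The product of the non-edge factors among the first $N$ vertices lies between a positive constant and $1$. Hence $\Pr(\psi(\omega))\ge\kappa\Pr(\omega)$ for a constant $\kappa\in(0,1]$.

For each value of its random seed, an estimator errs on at least one of $\omega$ and $\psi(\omega)$. Its error probability is therefore at least $\kappa\Pr(\mathcal E)/2$. ∎

## Appendix D. Proof of Theorem 3

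The problem is in NP, since an equivalent consistent DAG with the edge reversed is a certificate. For hardness, let $\phi$ be a nonempty 3-SAT formula with three distinct variables in each clause.

**Not-all-equal constraints.** Add two variables $y,z$. Replace each clause $l_1\vee l_2\vee l_3$, using two new variables $w,w'$, by
$$\mathrm{NAE}(l_1,l_2,w),\qquad\mathrm{NAE}(\neg w,l_3,w'),\qquad\mathrm{NAE}(\neg w',y,z),$$
where NAE requires that its arguments are not all equal. Suitable $w,w'$ exist exactly when $l_1,l_2,l_3,y,z$ are not all equal.

Call an assignment a *solution* if it satisfies all these constraints and $z$ is false. A solution with $y$ true can be found in polynomial time. A solution with $y$ false exists if and only if $\phi$ is satisfiable.

**Types.** For each constraint $C$, create three types $C_0,C_1,C_2$, with indices modulo $3$. Associate its $j$-th literal with the ordered pair $(C_j,C_{j+1})$ if the literal is positive, and with $(C_{j+1},C_j)$ if it is negative.

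For each variable, list the ordered pairs of its occurrences, each followed by a new type. This gives a cycle $s_1,\dots,s_m$ of $m\ge3$ types. They are distinct because a variable occurs at most once in each constraint. Cycles of different variables share no pair of consecutive types.

**Skeleton.** Take the vertex-disjoint union of:

1. a triangle with types $C_0,C_1,C_2$ for each constraint $C$;
2. a path with types $s_{j-1},s_j,s_{j+1}$ for each type $s_j$ on each cycle;
3. one path with types $s_1,s_2,s_1$, taken from the cycle of $z$.

**Orientations.** Consider consistent acyclic orientations without v-structures. By consistency, such an orientation is determined by one direction for each edge of each cycle of types.

The paths in item 2 forbid exactly the sinks on these cycles. Each cycle is therefore directed forward or backward, which we read as its variable being true or false. The path in item 3 has a v-structure exactly when $z$ is true. In a triangle, the edge between $C_j$ and $C_{j+1}$ points toward $C_{j+1}$ exactly when the $j$-th literal is true. So the triangle is acyclic exactly when its constraint holds.

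These orientations are thus in bijection with the solutions. Let $D_T$ be the orientation given by a solution with $y$ true. It has no v-structures, so its t-MEC is precisely this set of orientations. An edge whose types are consecutive on the cycle of $y$ is undirected in $D_T^*$ if and only if some solution has $y$ false, that is, if and only if $\phi$ is satisfiable. ∎
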